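# From One Test Vector to Hierarchical Control: A Short Proof for Data-Driven Simulation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samari, Sandberg, Johansson, and Lavaei consider an unknown discrete-time linear system with measured state and a known bound on the process disturbance. They show that every feasible point of a data-dependent semidefinite program yields an interface function and a quadratic simulation function, with explicit constants, for a reduced-order model on a compact state set. This paper gives a short, self-contained proof of their theorem with the same constants. The main step evaluates the program's linear matrix inequality at one explicit vector, and the result is exactly the required contraction estimate. No Schur complement, matrix S-lemma, or conversion between primal and dual Lyapunov inequalities is needed. Under the same hypotheses, the proof also gives an output-error bound that never exceeds the original one.

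## I. Introduction

In hierarchical control, a controller is designed for a reduced-order model (ROM) and transferred to the plant by an interface function. A simulation function (SF) certifies the transfer by bounding the distance between the two outputs [2]. When the plant is known only through a noisy experiment, this certificate must be computed from data.

Samari, Sandberg, Johansson, and Lavaei solve this problem for discrete-time linear systems with measured state and bounded disturbances. Their main result [1, Theorem 3.3] turns any feasible point of a semidefinite program (SDP) into an SF and an interface function. The hardest part of their proof extracts a contraction estimate from a linear matrix inequality (LMI). It uses a congruence, three Schur complements, a dual Lyapunov inequality, and the matrix S-procedure. We replace that chain by one evaluation of a quadratic form.

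**Related Literature and Core Contribution.** The theorem, the SDP, and the constants below are due to [1]. Continuous-time predecessors appear in [3], [4], and the area is surveyed in [5]. We know of no earlier proof of the theorem other than the one in [1]. Three lines of work supply ideas used here.

*(i) Simulation functions.* The form of the interface and the use of a weighted error norm go back to Girard and Pappas [2], with disturbances treated in [6]. Combining a contraction with the triangle inequality is standard; see [7, Theorem 2] for a recent data-driven instance.

*(ii) Linear combinations of data.* Representing a transition as a combination of recorded transitions is the idea behind [8], [9]. The data-based Sylvester equation used below comes from Mao, Williams, Mylvaganam, and Scarciotti [10].

*(iii) Quadratic noise models.* LMIs of the present type are due to van Waarde, Camlibel, and Mesbahi [11], as is the expression of the noise bound as a quadratic inequality in the system matrices.

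Our contribution is the argument. The test vector (11) gives the contraction directly, and a single combination of the data gives the error recursion without the parameterization lemma of [1]. Beyond these substitutions, the proof uses only basic properties of norms and the inequality $2ab\le ta^2+b^2/t$ for $t>0$.

**Notation.** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The identity matrix is $I_n$, the all-ones vector is $\mathbf 1_n$, and $\star$ marks blocks determined by symmetry. For $P\succ0$, the norm $|x|_P:=(x^\top Px)^{1/2}$ satisfies
$$\lambda_{\min}(P)|x|^2\le |x|_P^2\le\lambda_{\max}(P)|x|^2. \tag{1}$$

## II. Problem Formulation

### A. System and ROM Descriptions

We work in the setting of [1].

**Definition 2.1.** The system $\Sigma$ is
$$x^+=Ax+Bu+w,\qquad y=x,$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and disturbance $w\in\mathbb W\subseteq\mathbb R^n$. The matrices $A$ and $B$ are unknown.

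**Definition 2.2.** A ROM $\hat\Sigma$ of $\Sigma$ is a system
$$\hat x^+=\hat A\hat x+\hat B\hat u,\qquad \hat y=\hat C\hat x\in\mathbb R^n,$$
whose state and input lie in nonempty compact sets $\hat{\mathbb X}\subset\mathbb R^{\hat n}$ and $\hat{\mathbb U}\subset\mathbb R^{\hat m}$. An input, or input sequence, is *admissible* if it keeps the state in $\hat{\mathbb X}$. We put $r:=\max_{\hat x\in\hat{\mathbb X}}|\hat x|$.

### B. Simulation Functions

**Definition 2.3.** A function $\mathcal S:\mathbb R^n\times\hat{\mathbb X}\to\mathbb R_{\ge0}$ is an SF from $\hat\Sigma$ to $\Sigma$, with constants $\alpha>0$, $\rho,\psi\ge0$, and $0<\kappa<1$, if two conditions hold for all $x\in\mathbb R^n$ and $\hat x\in\hat{\mathbb X}$. First,
$$\alpha|x-\hat C\hat x|^2\le\mathcal S(x,\hat x). \tag{2a}$$
Second, for each admissible $\hat u\in\hat{\mathbb U}$ there is an input $u\in\mathbb R^m$ such that
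$$\mathcal S(x^+,\hat x^+)\le\kappa\,\mathcal S(x,\hat x)+\rho|\hat u|^2+\psi\qquad\text{for all }w\in\mathbb W. \tag{2b}$$
A map $(x,\hat x,\hat u)\mapsto u$ that supplies this input is an *interface function*.

## III. Data-Driven Methodology

### A. Data Collection

One experiment of length $T$ produces the matrices
$$
\begin{aligned}
X&=[\,x(0)\ \cdots\ x(T-1)\,], & X_+&=[\,x(1)\ \cdots\ x(T)\,],\\
U&=[\,u(0)\ \cdots\ u(T-1)\,], & W&=[\,w(0)\ \cdots\ w(T-1)\,].
\end{aligned}
$$
All of them except $W$ are measured.

**Assumption 1.** A number $\varepsilon>0$ is known such that $|w|\le\varepsilon$ on $\mathbb W$.

Put $S:=[\,B\ \ A\,]$, $H:=[\,U^\top\ \ X^\top]^\top$, $\sigma:=\varepsilon\sqrt T$, and $\Delta:=\sigma^2I_n$, so that $\sigma^2=\lambda_{\max}(\Delta)$. The dynamics and Assumption 1 give
$$SH=AX+BU=X_+-W,\qquad \|W\|\le\|W\|_F\le\sigma. \tag{3}$$

### B. Data-Driven ROM and SF Construction

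Fix $\hat A$, $\hat B$, $0<\kappa<1$, and $\eta,\mu_1,\dots,\mu_6>0$. The four coefficients that appear in [1] are the row sums $c_1,\dots,c_4$ of
$$
M:=\begin{bmatrix}
1&\mu_1&\mu_2&\mu_3\\
1/\mu_1&1&\mu_4&\mu_5\\
1/\mu_2&1/\mu_4&1&\mu_6\\
1/\mu_3&1/\mu_5&1/\mu_6&1
\end{bmatrix}.
$$
We need one property of them, a form of Young's inequality.

**Lemma 3.1.** For all real $a_1,\dots,a_4$, one has $\big(\sum_i a_i\big)^2\le\sum_i c_ia_i^2$.

*Proof.* Since $M_{ji}=1/M_{ij}>0$,
$$\sum_{i,j}a_ia_j\le\frac12\sum_{i,j}\big(M_{ij}a_i^2+M_{ji}a_j^2\big)=\sum_ic_ia_i^2.\qquad\blacksquare$$

The variables of the SDP are $K_1\in\mathbb R^{T\times\hat n}$, $K_2\in\mathbb R^{T\times\hat m}$, $G\in\mathbb R^{m\times n}$, an $n\times n$ matrix $\bar P\succ0$, and scalars $\bar\mu\ge0$ and $\beta>0$. Write $N:=X_+K_2-XK_1\hat B$. The SDP minimizes $\|K_1\|+\|K_2\|+\|N\|+\beta$ subject to $\mathbf 1_T^\top K_1\mathbf 1_{\hat n}\ge\eta$, $\bar P\preceq\beta I_n$, and
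$$X_+K_1=XK_1\hat A, \tag{4}$$
$$XK_2=0, \tag{5}$$
$$\mathcal Q_1-\bar\mu\mathcal Q_2\succeq0. \tag{6}$$
Here, with blocks of sizes $n$, $m+n$, and $n$,
$$
\mathcal Q_1:=\begin{bmatrix}
\kappa\bar P&0&0\\
\star&0&\begin{bmatrix}G\\ \bar P\end{bmatrix}\\
\star&\star&\bar P/c_1
\end{bmatrix},\qquad
\mathcal Q_2:=\begin{bmatrix}
\Delta-X_+X_+^\top&X_+H^\top&0\\
\star&-HH^\top&0\\
\star&\star&0
\end{bmatrix}.
$$

We can now state and prove the main result.

**Theorem 3.2** ([1, Theorem 3.3])**.** Let Assumption 1 hold. Let $K_1$, $K_2$, $G$, $\bar P\succ0$, and $\bar\mu\ge0$ satisfy (4)–(6), as every feasible point of the SDP does. Set
$$P:=\bar P^{-1},\qquad \hat C:=R:=XK_1,\qquad E:=UK_1,\qquad D:=UK_2.$$
Then $\mathcal S(x,\hat x):=|x-R\hat x|_P^2$ is an SF from $\hat\Sigma$ to $\Sigma$, with interface function
$$u=GP(x-R\hat x)+E\hat x+D\hat u. \tag{7}$$
Its constants are $\kappa$, $\alpha:=\lambda_{\min}(P)$, and
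$$
\begin{aligned}
\rho&:=c_3\,\lambda_{\max}(P)\big(\|N\|+\sigma\|K_2\|\big)^2,\\
\psi&:=c_2\,\lambda_{\max}(P)\,\sigma^2\|K_1\|^2r^2+c_4\,\lambda_{\max}(P)\,\varepsilon^2 .
\end{aligned}\tag{8}
$$

*Proof.* Condition (2a) is the first inequality in (1). To prove (2b), fix $x$, $\hat x$, $\hat u$, and $w$, take $u$ from (7), and put
$$e:=x-R\hat x,\qquad e^+:=x^+-R\hat x^+,\qquad z:=(A+BGP)e=S\begin{bmatrix}G\\ \bar P\end{bmatrix}Pe. \tag{9}$$

*Step 1: the error recursion.* Let $g:=K_1\hat x+K_2\hat u$. By (5) and (7), $x=e+Xg$ and $u=GPe+Ug$. Hence (3) gives $x^+=z+(X_+-W)g+w$. By (4) and the definition of $N$, we have $X_+g=R\hat x^++N\hat u$. Therefore
$$e^+=z-WK_1\hat x+(N-WK_2)\hat u+w. \tag{10}$$

*Step 2: the contraction.* Evaluate (6) at
$$v:=\begin{bmatrix}Pz\\ S^\top Pz\\ -\kappa Pe\end{bmatrix}. \tag{11}$$
By (3),
$$v^\top\mathcal Q_2v=\sigma^2|Pz|^2-\big|(X_+-SH)^\top Pz\big|^2=\sigma^2|Pz|^2-|W^\top Pz|^2\ge0 .$$
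Since $\bar\mu\ge0$, (6) and (9) now give
$$0\le v^\top\mathcal Q_1v=\kappa|z|_P^2-2\kappa|z|_P^2+\frac{\kappa^2}{c_1}|e|_P^2 .$$
That is, $|z|_P\le\theta|e|_P$ with $\theta:=\sqrt{\kappa/c_1}$.

*Step 3: the constants.* Put $\ell:=\sqrt{\lambda_{\max}(P)}$ and
$$b_2:=\ell\sigma\|K_1\|r,\qquad b_3:=\ell\big(\|N\|+\sigma\|K_2\|\big),\qquad b_4:=\ell\varepsilon .$$
Apply the triangle inequality to (10). Step 2 bounds the first term, and (1), $\|W\|\le\sigma$, $|\hat x|\le r$, and $|w|\le\varepsilon$ bound the others:
$$|e^+|_P\le\theta|e|_P+b_2+b_3|\hat u|+b_4. \tag{12}$$
Squaring and using Lemma 3.1, we obtain
$$|e^+|_P^2\le c_1\theta^2|e|_P^2+c_2b_2^2+c_3b_3^2|\hat u|^2+c_4b_4^2=\kappa|e|_P^2+\rho|\hat u|^2+\psi .$$
The input (7) does not depend on $w$, so this is (2b). $\blacksquare$

**Remark 3.3.** The statement in [1] also assumes $\operatorname{rank}H=m+n$. As explained there, this condition helps feasibility, while the objective and the two unnumbered constraints select useful solutions. None of them is needed for the conclusion.

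**Remark 3.4.** The vector (11) contains the unknown matrix $S$. This is harmless, because (6) holds at every vector and $v$ never has to be computed. The ROM, the interface, and the constants are built without $A$ or $B$.

## IV. Discussion

### A. Comparison with the Original Proof

The choice (11) has a simple explanation. On every vector with blocks $(p,S^\top p,q)$, the form $\mathcal Q_2$ is nonnegative by the noise bound, as in [11]. Hence so is $\mathcal Q_1$. This sign observation, the trivial direction of the S-procedure, is all that remains of that method. Taking $q=-\kappa Pe$ turns the form $\mathcal Q_1$ into
$$\kappa\,p^\top\bar Pp-2\kappa\,p^\top z+\frac{\kappa^2}{c_1}|e|_P^2,$$
and $p=Pz$ is its minimizer.

The proof in [1] eliminates the third block instead. With $F:=A+BGP$, one Schur complement and the S-procedure lead from (6) to the dual inequality $c_1F\bar PF^\top\preceq\kappa\bar P$. The SF condition needs the primal inequality $c_1F^\top PF\preceq\kappa P$, which takes two more Schur complements and a congruence. Keeping the error in the third block avoids the dual inequality altogether.

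Steps 1 and 3 are shorter arrangements of computations in [1]. The recursion (10) is obtained there from a parameterization lemma and two separate matrix identities, which the single vector $g$ replaces. The six vector cross terms estimated there are handled here by one symmetric scalar sum.

### B. Closeness Guarantee

Inequality (12) can also be iterated before it is squared.

**Corollary 4.1.** Under the hypotheses of Theorem 3.2, drive $\hat\Sigma$ by an admissible input sequence $\hat\nu$, and drive $\Sigma$ by (7) with any disturbances in $\mathbb W$. Put $\mathcal S_0:=\mathcal S(x(0),\hat x(0))$, $|\hat\nu|_\infty:=\sup_k|\hat\nu(k)|$, and $d:=b_2+b_3|\hat\nu|_\infty+b_4$. Then, for every $k\ge0$,
$$|y(k)-\hat y(k)|\le\frac1{\sqrt\alpha}\Big(\theta^k\sqrt{\mathcal S_0}+\frac{1-\theta^k}{1-\theta}\,d\Big)\le\sqrt{\frac{\mathcal S_0}{\alpha}+\frac{\rho|\hat\nu|_\infty^2+\psi}{\alpha(1-\kappa)}} . \tag{13}$$

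*Proof.* Since $\kappa<1<c_1$, we have $\theta<1$. The expression $s_k$ in parentheses satisfies $s_0=|e(0)|_P$ and $s_{k+1}=\theta s_k+d$. By (12) and induction, $|e(k)|_P\le s_k$, so (1) gives the first inequality. Lemma 3.1 gives $s_{k+1}^2\le\kappa s_k^2+\rho|\hat\nu|_\infty^2+\psi$. Summing the geometric series gives the second. $\blacksquare$

The last expression in (13) is the bound of [1, Theorem 2.4]. For a given feasible point, the middle expression involves the seven parameters $\kappa,\mu_1,\dots,\mu_6$ only through $\theta$.

### C. Limitations

As in [1], the result concerns linear systems with full state measurement and is conditional on feasibility. The proof does not say when (4)–(6) have a useful solution, and it does not lower the cost of solving the SDP.

## V. Numerical Illustration

We evaluate (13) on the rounded values reported in the case study of [1], without running a new simulation. Those values give $\alpha=0.8284$, $\theta=\sqrt{0.81/1.2499}\approx0.805$, and
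$$b_2\approx4.82\times10^{-3},\qquad b_3|\hat\nu|_\infty\le1.42\times10^{-3},\qquad b_4=1.5\times10^{-3}.$$
For $\mathcal S_0=0$, the resulting uniform bound $d/\big((1-\theta)\sqrt\alpha\big)$ is about $0.0436$. This agrees with the value in [1] to the reported precision, so squaring loses almost nothing for the weights chosen there.

## VI. Conclusion

We reproved the main theorem of [1] with its original constants. One combination of the data gives the error recursion, one test vector gives the contraction, and one scalar inequality gives the SF condition. Under the same hypotheses, omitting the last step gives a closeness bound at least as tight as the original.
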